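# RISE: prediction intervals for true injury percentiles under an unknown monotone, nondifferential reporting channel

Claude

*Autonomous unpublished manuscript*

## Abstract

Crash-severity models are fitted to police ratings, while safety decisions concern the medical injury behind the rating. Existing coverage guarantees for that injury need a declared error band, quantitative knowledge of the errors, or conditions linking the model to the unobserved label. This paper shows that the order of the scale can take their place. Suppose the rating is independent of the covariates given the true injury and is stochastically increasing in it. The channel may otherwise be unknown and arbitrarily noisy, and the joint law of covariates and injury is unrestricted. An explicit transform of the observed law, RISE (Rank Intervals from Shortfall Endpoints), then covers the percentile of the true injury at the nominal level. Percentiles become injury levels once the marginal distribution of true injury is supplied, and no linked record is needed. Finite-sample versions hold for a new record under i.i.d. sampling, and on average over any fixed file with independent ratings. For continuous ratings and risk indices, the cost is at most the replacement of a quantile by an expected shortfall, both taken for a variable that dominates the rank residuals. By contrast, ordinary calibration can have zero true coverage. It does retain a guarantee on a finite scale with matching marginals and a nondifferential channel with monotone likelihood ratio. There, reported miscoverage $\beta$ implies true miscoverage at most $\sqrt{2e\beta}$ for every interval predictor, and no bound of this kind holds for non-contiguous sets.

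## 1. Introduction

Transportation agencies fit injury-severity models to the KABCO ratings that police officers assign at the scene. The quantity of interest is the medical injury, and the two agree only about half the time in the linkage evidence reviewed by Rafe and Das (2026). A prediction set calibrated on ratings therefore leaves open how often it contains the injury itself.

The CHOIR framework of Rafe and Das bridges this gap by a declaration. The analyst asserts that the injury lies within a band around the rating, except with probability $\delta$, and widens every interval by that band. Neither input is estimated from the crash records. On a five-level scale, the widened intervals fill the scale for most of their highest-risk drivers. Two other ingredients of their paper play no part in its coverage transfer. Contiguity serves efficiency and interpretation, and nondifferential reporting enters only a lower bound on width. The present paper shows that these two ingredients give coverage without any band, provided a worse injury tends to receive a worse rating.

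Three questions organize the analysis. RQ1 asks whether true severity can be covered when nothing quantitative is known about the reporting errors. RQ2 asks what such a guarantee costs in width and how much of that cost is unavoidable. RQ3 asks what protection is left to intervals calibrated on ratings in the usual way.

The answer to RQ1 is one formula. Let $S$ be any risk index, $\tilde Y$ the rating, and $Y$ the true injury with distribution function $F$. Define

$$
b_\alpha(c)=\inf_{\theta\in\mathbb R}\Bigl\{\mathbb P(\tilde Y\le\theta)+\frac1\alpha\,\mathbb P(S\le c,\ \tilde Y>\theta)\Bigr\}.\tag{1}
$$

Only observed variables appear in (1). Yet under every monotone, nondifferential channel,

$$
\mathbb P\bigl(F(Y)>b_\alpha(S)\bigr)\le\alpha .
$$

The index may be misspecified or even negatively related to the injury, and the rating may be wrong on almost every record.

There are four contributions. First, Theorem 3.7 proves this guarantee, and Corollary 3.10 uses it to derive a reporting band from unlinked data and the marginal $F$. Second, Theorem 3.11 gives finite-sample versions, one for i.i.d. records and one for an arbitrary fixed file with independent ratings. Third, Theorem 3.12 bounds the width for continuous ratings and indices. Theorem 3.13 shows that (1) is valid for exactly the monotone channels among nondifferential ones, and gives lower bounds for two ordered strata and for exponential residuals. Fourth, Theorem 3.15 proves a square-root transfer inequality for unmodified intervals on a finite scale, under matching marginals and monotone likelihood ratio. The exponent and constant of its one-sided form are optimal.

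Section 2 reviews earlier work, and Section 3 contains the results. Section 4 considers their use in safety analysis, and Section 5 states the limitations. The paper is theoretical and analyzes no crash data.

## 2. Related work

The argument draws on research in measurement error, conformal prediction, and maximal inequalities.

### 2.1 Misclassification and the measurement of severity

A reporting channel can be identified from an instrument under rank conditions (Hu, 2008), or from covariate values at which a class is nearly pure (Scott et al., 2013). Finite-sample estimation of the channel is studied by de Juan et al. (2026). Without identification, Molinari (2008) bounds the true distribution under declared restrictions on the error rates. Cross and Manski (2002) study what separate, unlinked distributions reveal about a joint law.

Conditional independence and stochastic monotonicity are the standard assumptions of monotone latent-variable models (Holland and Rosenbaum, 1986). Those models require every measurement to be monotone, whereas here only one of two must be. Confidence sets for ranks (Mogstad et al., 2024) use the sampling variability of each measurement, which is unavailable for a single police rating.

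### 2.2 Conformal prediction with noisy labels

Einbinder et al. (2024) show that noisy calibration is conservative when noisy scores dominate clean ones. That condition involves the model and the data law as well as the noise. They also give a bound that degrades with a total-variation distance. Sesia et al. (2023), Clarkson et al. (2024), and Penso (2026) correct the calibration using a known or estimated contamination model. Cauchois et al. (2024) work with set-valued weak labels. Rafe and Das (2026) obtain coverage $1-\alpha-\delta$ from a declared band and prove that its additive width cost is sharp.

### 2.3 Maximal inequalities and expected shortfall

The proofs use the rising-sun argument of Riesz (1932). The passage from convex order to a tail bound through expected shortfall is classical (Blackwell and Dubins, 1963; Meilijson and Nádas, 1979), and (1) has the variational form of Rockafellar and Uryasev (2000). The factor $e$ between quantile and shortfall levels is studied by Li and Wang (2023). Theorem 3.15 is a counterpart, for channels without additive structure, of the fact that a log-concave variable exceeds its mean with probability at least $1/e$ (Grünbaum, 1960; Barlow and Marshall, 1964).

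### 2.4 The gap

These coverage results restrict the size or form of the errors, estimate them, or tie the model to the clean label. The classical shortfall bound applies to centered additive errors, which an ordinal scale does not supply. I know of no earlier nontrivial coverage guarantee that holds over all monotone channels and all laws of $(X,Y)$, with one rating per record and no linked true label.

## 3. Framework and guarantees

Following Rafe and Das, result headings record provenance. A result is *derived* if it is new here and *adapted* if it applies a known argument to a new object. Table 1 lists the ingredients. Appendix A contains one auxiliary lemma and the proofs of Theorems 3.13 and 3.15.

**Table 1.** Basis and role of each component.

| Component | Mathematical basis | Role |
|---|---|---|
| Coverage transfer | Rising-sun argument, Fréchet bound | Removes the channel from the guarantee |
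| Finite-sample margin | Offset symmetrization | Permits a data-dependent choice of $\theta$ |
| Width bound | Expected shortfall | Prices the unknown channel |
| Square-root transfer | Hazard ordering, maximal inequality | Covers unmodified intervals |

### 3.1 Setup, notation, and standing assumptions

A record is a triple $(X,Y,\tilde Y)$, of which $Y$ is never observed. The injury $Y$ takes values in a Borel set $\mathcal Y\subseteq\mathbb R$, and the rating $\tilde Y$ is real. The two scales may differ, and each may be discrete or continuous. Their distribution functions are $F$ and $\tilde F$. The reporting channel is described by

$$G_\theta(y)=\mathbb P(\tilde Y>\theta\mid Y=y).$$

The risk index $S=S(X)$ is any real function fixed on training data, such as a fitted mean or quantile. The number $\alpha\in(0,1)$ is the miscoverage allowed in one tail.

**Assumption 3.1 (ND. Nondifferential reporting).** $\tilde Y$ and $X$ are independent given $Y$.

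**Assumption 3.2 (MC. Monotone channel).** For every $\theta$, $G_\theta$ is non-decreasing on $\mathcal Y$.

MC includes additive errors of any distribution, ordered logit and probit raters with arbitrary thresholds, ratings drawn without regard to the injury, and mixtures of these. It places no limit on bias or error rate. The main results use ND and MC. The next condition can replace MC where stated.

**Assumption 3.3 (MI. Monotone index).** For every $c$, $H_c(y)=\mathbb P(S\le c\mid Y=y)$ is non-increasing on $\mathcal Y$.

All results can be applied within a prespecified stratum, with its own channel and marginals.

**Remark 3.4 (Why the target is a percentile).** A strictly increasing relabeling of $Y$ changes neither the assumptions nor the observed law. Statements about named injury levels therefore need outside information. The marginal $F$ supplies it, and $F$ contains no pairing of injuries with ratings or covariates.

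### 3.2 Coverage on true severity under an unknown channel

**Definition 3.5 (RISE interval).** The upper endpoint is $b_\alpha$ in (1). The lower endpoint and the prediction set are

$$
a_\alpha(c)=\sup_{\theta\in\mathbb R}\Bigl\{\mathbb P(\tilde Y<\theta)-\frac1\alpha\,\mathbb P(S\ge c,\ \tilde Y<\theta)\Bigr\},
$$

$$
C(x)=\bigl\{y\in\mathcal Y:\ a_\alpha(S(x))\le F(y-),\ \ F(y)\le b_\alpha(S(x))\bigr\}.\tag{2}
$$

The set (2) is contiguous, though possibly empty. To analyze it, call a pair $(c,y)$ *extreme* if, for some $\theta$,

$$
\mathbb P(S\le c,\ \tilde Y>\theta)<\alpha\,\mathbb P(Y\le y,\ \tilde Y>\theta).\tag{3}
$$

By right-continuity it suffices to consider rational $\theta$, so the extreme pairs form a measurable set.

**Lemma 3.6 (Extreme pairs are rare; *derived*).** Suppose $S$ and $\tilde Y$ are independent given $Y$.

(i) Under MC, $\mathbb P\bigl((S,Y)\text{ is extreme},\ Y\le y_0\bigr)\le\alpha F(y_0)$ for every $y_0\le\infty$.

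(ii) Under MI, $\mathbb P\bigl((S,Y)\text{ is extreme}\mid Y\bigr)\le\alpha$ almost surely.

*Proof.* (i) Fix a finite set $\mathcal C$ of rationals. Let $E$ be the event that $(c,Y)$ is extreme for some $c\in\mathcal C$ with $c\ge S$. This event is determined by $(S,Y)$. Define a finite signed measure on $\mathcal Y$ by

$$\sigma(D)=\mathbb P(E,\ Y\in D)-\alpha\,\mathbb P(Y\in D).$$

Let $D_0=\mathcal Y\cap(-\infty,y_0]$, and suppose that $\sigma(D_0)>0$.

Choose $D$ to maximize $\sigma$ among the down-sets of $\mathcal Y$ contained in $D_0$. A maximizer exists because these sets are nested. A maximizing sequence has a monotone subsequence, and its union or intersection attains the supremum.

Fix any $\theta$. By MC, $D\cap\{G_\theta\le r\}$ is a down-set for each $r\in[0,1]$. Maximality therefore gives $\sigma(D\cap\{G_\theta>r\})\ge0$. Integration over $r$ yields $\int_DG_\theta\,d\sigma\ge0$. By conditional independence, this says

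$$
\mathbb P(E,\ Y\in D,\ \tilde Y>\theta)\ \ge\ \alpha\,\mathbb P(Y\in D,\ \tilde Y>\theta)\qquad\text{for every }\theta.\tag{4}
$$

Since $\sigma(D)>0$, the event $E\cap\{Y\in D\}$ is non-empty. There is thus a largest $c\in\mathcal C$ such that $(c,y)$ is extreme for some $y\in D$. Fix that $c$ and such a $y$. On $E\cap\{Y\in D\}$ we have $S\le c$, and $Y\le y$ implies $Y\in D$. Hence (4) gives

$$\mathbb P(S\le c,\ \tilde Y>\theta)\ge\alpha\,\mathbb P(Y\le y,\ \tilde Y>\theta)\qquad\text{for every }\theta.$$

This contradicts (3), so $\sigma(D_0)\le0$.

Finally, the left side of (3) is right-continuous in $c$. If $(S,Y)$ is extreme, then so is $(c,Y)$ for some rational $c\ge S$. Letting $\mathcal C$ increase to $\mathbb Q$ proves (i).

(ii) For $y\in\mathcal Y$ and every $c,\theta$,

$$
\mathbb P(S\le c,\ \tilde Y>\theta)\ge\mathbb E\bigl[H_c(Y)G_\theta(Y)\mathbf 1\{Y\le y\}\bigr]\ge H_c(y)\,\mathbb P(Y\le y,\ \tilde Y>\theta).
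$$

An extreme pair therefore has $H_c(y)<\alpha$. The probability integral transform gives $\mathbb P(H_S(Y)<\alpha\mid Y)\le\alpha$. ∎

**Theorem 3.7 (Coverage without a reporting band; *derived*).** Assume ND and MC. For every law of $(X,Y)$, every index $S$, and every $y_0\le\infty$,

$$
\mathbb P\bigl(F(Y)>b_\alpha(S),\ Y\le y_0\bigr)\le\alpha F(y_0),
\qquad
\mathbb P\bigl(Y\in C(X)\bigr)\ge1-2\alpha.\tag{5}
$$

If MI holds in place of MC, then (5) remains true, and the coverage bound holds conditionally on $Y$.

*Proof.* If $F(y)>b_\alpha(c)$, then for some $\theta$,

$$
\mathbb P(S\le c,\ \tilde Y>\theta)<\alpha\bigl(F(y)-\tilde F(\theta)\bigr)\le\alpha\,\mathbb P(Y\le y,\ \tilde Y>\theta).
$$

So $(c,y)$ is extreme, and Lemma 3.6 bounds the upper miss. The assumptions are preserved when $(S,Y,\tilde Y)$ is replaced by $(-S,-Y,-\tilde Y)$. The upper miss for that triple is the event $F(Y-)<a_\alpha(S)$. A union bound finishes the proof. ∎

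**Remark 3.8 (The rule on a finite scale).** Suppose $Y$ and $\tilde Y$ have the same marginal on $\{1,\dots,K\}$. Taking $\theta=y-1$ shows that a driver with index $c$ loses level $y$, and all higher levels, whenever

$$\mathbb P(S\le c,\ \tilde Y\ge y)<\alpha\,\mathbb P(\tilde Y=y).$$

Ordinary label-conditional calibration has $\tilde Y=y$ on the left. Counting the higher ratings as well is enough to protect against every monotone channel. No fixed number of categories is added. Rare levels above $y_0$ may also be dropped altogether, and by (5) the upper miss is then at most $\alpha F(y_0)+1-F(y_0)$.

**Remark 3.9 (Departures from ND and MC).** Suppose only that, for some $\Gamma\ge1$ and non-decreasing functions $g_\theta\ge0$,

$$g_\theta(Y)\le\mathbb P(\tilde Y>\theta\mid X,Y)\le\Gamma g_\theta(Y).$$

Then the upper miss is at most $\Gamma\alpha$. To see this, define $\sigma$ with $\Gamma\alpha$ in place of $\alpha$. The inequality $\int_Dg_\theta\,d\sigma\ge0$ still implies (4), and the rest of the proof is unchanged.

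The index and the rating can also exchange roles.

**Corollary 3.10 (A band derived from unlinked data; *derived*).** Let $\mathcal T(\tilde y)$ be the set (2) computed with $S$ and $\tilde Y$ interchanged and with $\alpha=\delta/2$. Under ND and MC,

$$\mathbb P\bigl(Y\in\mathcal T(\tilde Y)\mid X,Y\bigr)\ge1-\delta .$$

*Proof.* The interchange preserves conditional independence and turns MC into MI. The proof of Theorem 3.7 gives the bound conditionally on $Y$. By ND, further conditioning on $X$ changes nothing. ∎

A compatibility band of the kind CHOIR declares can thus be computed from the law of $(S,\tilde Y)$ and the marginal $F$.

### 3.3 Finite-sample validity

Fix $\alpha,\kappa\in(0,1/2]$ and $\zeta\in(0,1)$. From $n$ observed pairs $(S_i,\tilde Y_i)$, compute

$$
\hat b(c)=\frac1n\min_{\theta\in\mathbb R}\Bigl\{\#\{i:\tilde Y_i\le\theta\}+\frac{1+\kappa}{\alpha}\,\#\{i:S_i\le c,\ \tilde Y_i>\theta\}\Bigr\}+\frac{10\log(e/\zeta)}{\kappa\alpha n}.\tag{6}
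$$

Write $F_n(y)=n^{-1}\#\{i\le n:Y_i\le y\}$, so that $nF_n(Y_j)$ is the unobserved true rank of record $j$. Only upper endpoints are stated, since lower endpoints follow by changing signs.

**Theorem 3.11 (Finite-sample coverage; *derived*).**

**(i) Fixed file.** Let $(X_i,Y_i)_{i\le n}$ be arbitrary and fixed. Let the ratings be independent with $\mathbb P(\tilde Y_i>\theta)=G_\theta(Y_i)$, where $G$ satisfies MC. Then

$$\frac1n\sum_{j=1}^n\mathbb P\bigl(F_n(Y_j)>\hat b(S_j)\bigr)\le\alpha+\zeta .$$

**(ii) New record.** Let $n+1$ records be i.i.d. and satisfy ND and either MC or MI. Then

$$\mathbb P\Bigl(F(Y_{n+1})>\hat b(S_{n+1})+\sqrt{\log(1/\zeta)/(2n)}\Bigr)\le\alpha+2\zeta .$$

**(iii) Attainment.** For i.i.d. records, fixed $\alpha,\zeta$, and $\kappa=n^{-1/2}$,

$$\sup_c|\hat b(c)-b_\alpha(c)|=O_p(n^{-1/2}).$$

*Proof.* For fixed $c$ and $y$, put

$$A(\theta)=\#\{i\le n:S_i\le c,\ \tilde Y_i>\theta\},\qquad B(\theta)=\#\{i\le n:Y_i\le y,\ \tilde Y_i>\theta\}.$$

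The main step is the following implication for independent records:

$$
\mathbb EA(\theta)\ge\alpha\,\mathbb EB(\theta)\ \text{ for all }\theta
\quad\Longrightarrow\quad
\mathbb P\bigl(F_n(y)>\hat b(c)\bigr)\le\zeta.\tag{7}
$$

Let $\varepsilon=\kappa/5\le0.1$ and $r=(1+\varepsilon)/(1-\varepsilon)$. Then $r^2\le1+\kappa$ and $(\alpha+r)/(1-\varepsilon)\le2$. We always have $nF_n(y)-\#\{i:\tilde Y_i\le\theta\}\le B(\theta)$. On the event $F_n(y)>\hat b(c)$, some $\theta$ therefore satisfies

$$\alpha B(\theta)-r^2A(\theta)>2\log(e/\zeta)/\varepsilon .$$

Use the deviations $\Delta^\pm$ of Lemma A.1, and set $\Delta=(\alpha\Delta_B^++r\Delta_A^-)/(\alpha+r)$. The premise of (7) gives, for every $\theta$,

$$
\alpha B-r^2A\le\alpha(B-r\,\mathbb EB)+r(\mathbb EA-rA)\le\frac{\alpha\Delta_B^++r\Delta_A^-}{1-\varepsilon}\le2\Delta .
$$

The event thus implies $\Delta>x+1/\varepsilon$, where $x=\log(1/\zeta)/\varepsilon$. By Markov's inequality, convexity, and Lemma A.1, its probability is at most $\varepsilon\,\mathbb E(\Delta-x)_+\le e^{-\varepsilon x}=\zeta$. This proves (7).

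(i) Apply Lemma 3.6(i) to a record drawn uniformly from the file. At most $\alpha n$ of the pairs $(S_j,Y_j)$ are extreme for that law. Every other pair satisfies the premise of (7).

(ii) By Lemma 3.6, the pair $(S_{n+1},Y_{n+1})$ is extreme with probability at most $\alpha$. Condition on a non-extreme value $(c,y)$. Then (7) applies. By Hoeffding's inequality, $F(y)-F_n(y)$ exceeds the square-root term with probability at most $\zeta$.

(iii) Half-lines and quadrants are Vapnik–Chervonenkis classes. The normalized counts in (6) therefore converge to their probabilities at rate $n^{-1/2}$, uniformly in $(c,\theta)$. The two terms involving $\kappa$ are $O(n^{-1/2})$, and taking infima preserves a uniform bound. ∎

Part (i) assumes nothing about how crashes enter the file. Its ranks become levels once the file's total count at each true level is known. In part (ii), any lower bound on $F$ can replace $F$ when upper levels are excluded. A confidence band from a separate sample of the same population suffices, with its failure probability added.

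### 3.4 The cost in width

In this subsection $S$ and $\tilde Y$ have continuous distributions, with percentiles $U$ and $\tilde V$. Regarded as a function of the index percentile $u$, the upper endpoint is

$$
b_\alpha(u)=\min_{0\le t\le1}\bigl\{t+\alpha^{-1}\mathbb P(U\le u,\ \tilde V>t)\bigr\}.\tag{8}
$$

For an integrable variable $R$, let $q_\alpha$ be its $(1-\alpha)$-quantile. Its expected shortfall is

$$\mathrm{ES}_\alpha=q_\alpha+\alpha^{-1}\mathbb E(R-q_\alpha)_+=\alpha^{-1}\int_0^\alpha q_\beta\,d\beta .$$

**Theorem 3.12 (Width bounds; *adapted*).**

(i) $\mathbb E\bigl(b_\alpha(U)-a_\alpha(U)\bigr)_+\le\alpha^{-1}\,\mathbb E|\tilde V-U|$.

(ii) Suppose $\mathbb P(\tilde V-U>r\mid U)\le\mathbb P(R>r)$ for all $r$, and $q_\alpha\ge0$. Then $b_\alpha(u)\le u+\mathrm{ES}_\alpha$.

(iii) If, in addition, $R$ has a log-concave density, then $b_\alpha(u)\le u+q_{\alpha/e}$.

*Proof.* (i) Take $t=u$ in (8) and in its mirror image. This gives

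$$b_\alpha(u)-a_\alpha(u)\le\alpha^{-1}\bigl[\mathbb P(U\le u<\tilde V)+\mathbb P(\tilde V<u\le U)\bigr].$$

The bracket integrates over $u$ to $\mathbb E|\tilde V-U|$.

(ii) If $u+q_\alpha>1$, use $b_\alpha\le1$. Otherwise take $t=u+q_\alpha$ and observe that

$$\mathbb P(U\le u,\ \tilde V>t)\le\int_0^u\mathbb P(R>q_\alpha+u-v)\,dv\le\mathbb E(R-q_\alpha)_+ .$$

(iii) The cumulative hazard of $R$ is convex, so its inverse $z\mapsto q_{e^{-z}}$ is concave. For a standard exponential $Z$, Jensen's inequality gives $\mathrm{ES}_\alpha=\mathbb E\,q_{\alpha e^{-Z}}\le q_{\alpha/e}$. ∎

Under the premise of (ii), the endpoint $U+q_\alpha$ covers the reported percentile. Moving it to $U+\mathrm{ES}_\alpha$ covers the true percentile under ND and MC. With a centered Gaussian bound on both tails and 90% two-sided coverage, the half-width rises from $1.645$ to $2.063$ standard deviations, or about 25%.

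### 3.5 Sharpness

An *explanation* of an observed law is a joint law of $(X,Y,\tilde Y)$ that reproduces the law of $(X,\tilde Y)$.

**Theorem 3.13 (Limits on improvement; *derived*).**

**(i) The channel class.** Fix $\alpha$ and a channel that violates MC. Some law of $(X,Y)$ and some index give $\mathbb P(F(Y)>b_\alpha(S))>\alpha$ under ND.

**(ii) Two ordered strata.** Let $S=X\in\{0,1\}$, let $\tilde Y$ be uniform on $(0,1)$, and let $\mathbb P(X=0\mid\tilde Y=t)$ be non-increasing in $t$. Let $u_0\in[0,1]$ be a proposed upper endpoint for stratum $0$, and put $\mathcal M=\{X=0,\ F(Y)>u_0\}$.

- If $\mathbb P(\mathcal M\mid Y)\le\alpha$ in every explanation satisfying ND, MC, and MI, then $u_0\ge b_\alpha(0)$.
- If $\mathbb P(\mathcal M)\le\alpha$ in every explanation satisfying ND and MC, then $u_0\ge b_\gamma(0)-\alpha$ for every $\gamma\in(0,1)$ with $\gamma\bigl(b_\gamma(0)-\mathbb P(X=0)\bigr)>\alpha$.

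**(iii) The factor $e$.** Fix $\rho\in(0,e)$. Let $\tilde Y=X+R$, with $X$ uniform on $[0,L]$ and $R$ an independent standard exponential. For all small $\alpha$, and $L$ sufficiently large given $\alpha$, there is an explanation satisfying ND and MC in which $F(Y)$ exceeds the conditional $(1-\alpha/\rho)$-quantile of $\tilde F(\tilde Y)$ given $X$ with probability greater than $\alpha$.

For the laws in part (ii), formula (1) is therefore exactly the smallest deterministic endpoint with the conditional guarantee. With richer covariates, the observed law can exclude some channels, and optimality at every such law is not claimed.

### 3.6 What calibration on reported labels guarantees

Under MC alone, tightening the level of an ordinary interval does not help.

**Proposition 3.14 (Failure of reported-label calibration; *derived*).** For every $\beta\in(0,1)$, there are a law satisfying ND and MC and an upper endpoint that covers the reported percentile with probability $1-\beta$ given $X$, but almost never covers the true percentile.

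*Proof.* Let $X=Y$ be uniform on $(0,1)$, and let $\tilde Y=Y+Z$ with $Z$ an independent Bernoulli$(\beta)$ variable. The endpoint $\tilde F(X)=(1-\beta)X$ covers $\tilde F(\tilde Y)$ exactly when $Z=0$. It lies below $F(Y)=X$. ∎

A stronger ordering restores a guarantee. A channel $M(t\mid y)=\mathbb P(\tilde Y=t\mid Y=y)$ has *monotone likelihood ratio* (MLR) if

$$M(t\mid y)M(t'\mid y')\ge M(t'\mid y)M(t\mid y')\qquad\text{whenever }y<y'\text{ and }t<t'.$$

It is standard that MLR implies MC.

**Theorem 3.15 (Square-root transfer; *derived*).** Let $Y$ and $\tilde Y$ have the same marginal on $\{1,\dots,K\}$, and assume ND and MLR. Every upper endpoint $u(X)$ satisfies

$$
\mathbb P\bigl(Y>u(X)\bigr)^2\le e\,\mathbb P\bigl(\tilde Y>u(X)\bigr).\tag{9}
$$

Neither the exponent $2$ nor the constant $e$ can be lowered uniformly in $K$. A non-empty interval predictor with reported miscoverage $\beta$ has true miscoverage at most $\sqrt{2e\beta}$.

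**Remark 3.16 (Contiguity is needed for the guarantee).** Let $X=Y$ and $\tilde Y$ be independent and uniform on $\{1,\dots,K\}$. The set of all levels other than $X$ has reported miscoverage $1/K$ and true coverage zero. Under a declared band, contiguity affects only efficiency. Under an ordered channel, validity itself depends on it.

## 4. Discussion

The results change what an agency must obtain in order to speak about medical injury. A band or a confusion matrix describes pairs of ratings and injuries, and it is usually measured by record linkage. RISE needs only the distribution of true injuries in the same population. It needs no outside data when a percentile is the desired output. This does not conflict with the sharpness theorem of Rafe and Das, which gives the analyst no knowledge of the true marginal.

The two approaches rest on different assumptions. A band tolerates errors that depend arbitrarily on the covariates but limits their size. RISE tolerates errors of any size but limits their dependence on the covariates. Fields that an officer codes together with the rating are a particular threat to ND. They can be left out of the index, because the proofs need conditional independence only between $S$ and $\tilde Y$. Remark 3.9 measures the effect of any dependence that remains.

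The fixed-file guarantee also bears on variation across places and years. A jurisdiction can apply (6) to its own completed records with an index trained elsewhere. Neither its crash population nor its channel has to resemble those of the training data, although the finite-sample margin will be large for small files.

## 5. Conclusion

For RQ1, monotone and nondifferential reporting suffices for nominal coverage of the true injury percentile, whatever the error rate and the law of covariates and injury. For RQ2, under the domination condition of Theorem 3.12, the cost is at most the step from a quantile to an expected shortfall. Some cost is unavoidable, as Theorem 3.13 shows. For RQ3, ordinary calibration can fail completely, while matching marginals and an MLR channel leave contiguous sets on a finite scale with a square-root guarantee.

The assumptions on the channel are not verified by the crash records. Named levels require the true marginal, and stratum-level statements require it within each stratum. Like label-conditional sets, RISE intervals will be wide when the index is weak. The constants in (6) have not been optimized, and performance on real records has not been measured.

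These limits suggest further work. A linked data set could test the intervals while withholding the links from their construction. It also remains open to determine the narrowest marginally valid interval for a general covariate law, and to treat injuries that are only partially ordered.

## Appendix A. Deferred proofs

**Lemma A.1 (Offset deviations; *adapted*; cf. Liang et al., 2015).** Let $\xi_1,\dots,\xi_n$ be independent with values in $[-\infty,\infty)$, and let $N(\theta)=\sum_i\mathbf 1\{\xi_i>\theta\}$. For $\varepsilon\in(0,1)$, define

$$\Delta_N^\pm=\sup_{\theta\in\mathbb R}\bigl\{\pm\bigl(N(\theta)-\mathbb EN(\theta)\bigr)-\varepsilon\bigl(N(\theta)+\mathbb EN(\theta)\bigr)\bigr\}.$$

Then $\Delta_N^\pm\ge0$, and $\mathbb E(\Delta_N^\pm-x)_+\le e^{-\varepsilon x}/\varepsilon$ for all $x\ge0$.

The counts $A$ and $B$ in Theorem 3.11 have this form, with $\xi_i=\tilde Y_i$ for qualifying records and $\xi_i=-\infty$ otherwise.

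*Proof.* Letting $\theta\to\infty$ shows non-negativity. Let $N'$ be built from independent copies $\xi_i'$. By Jensen's inequality and symmetry, either expectation is at most $\mathbb E(W-x)_+$, where

$$W=\sup_\theta\{N-N'-\varepsilon(N+N')\}.$$

Swap each pair $(\xi_i,\xi_i')$ according to an independent uniform sign $s_i$. This preserves the law of $W$ and bounds the swapped variable by $T+T'$, where

$$T=\sup_\theta\sum_i(s_i-\varepsilon)\mathbf 1\{\xi_i>\theta\},\qquad T'=\sup_\theta\sum_i(-s_i-\varepsilon)\mathbf 1\{\xi_i'>\theta\}.$$

Given the $\xi_i$, the variable $T$ is at most the maximum of a random walk started at zero with steps $s_i-\varepsilon$. Since $\mathbb Ee^{2\varepsilon(s_i-\varepsilon)}=e^{-2\varepsilon^2}\cosh(2\varepsilon)\le1$, Ville's inequality gives $\mathbb P(T\ge z)\le e^{-2\varepsilon z}$. The variable $T'$ has the same law as $T$. Therefore

$$\mathbb E(W-x)_+\le2\,\mathbb E(T-x/2)_+\le e^{-\varepsilon x}/\varepsilon.\qquad∎$$

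**Proof of Theorem 3.13.** (i) Take $y_1<y_2$ and $\theta$ with $g_1=G_\theta(y_1)>g_2=G_\theta(y_2)$. Let $Y=y_2$ with probability $p$ and $Y=y_1$ otherwise, and let $S=X=\mathbf 1\{Y=y_1\}$. Then

$$b_\alpha(0)\le1-(1-p)g_1-pg_2+pg_2/\alpha .$$

At $p=\alpha$ the right side is $1-(1-\alpha)(g_1-g_2)<1$. For $p$ slightly above $\alpha$, we still have $b_\alpha(0)<1=F(y_2)$. The miss probability is then at least $p>\alpha$.

(ii) Write $h(t)=\mathbb P(X=0\mid\tilde Y=t)$. Because $h$ is non-increasing, for $\gamma\in(0,1)$,

$$b_\gamma(0)=\int_0^1\min\{1,h(t)/\gamma\}\,dt,$$

which is continuous in $\gamma$. Define the non-negative weights

$$w_1=\frac{(h-\gamma)_+}{1-\gamma},\qquad w_3=\Bigl(1-\frac h\gamma\Bigr)_+,\qquad w_2=1-w_1-w_3 .$$

Given $\tilde Y=t$, draw a class $Z\in\{1,2,3\}$ with probabilities $w_z(t)$. Then set $X=0$ with probability $1$, $\gamma$, or $0$ in classes $1$, $2$, and $3$. Since $w_1+\gamma w_2=h$, this reproduces the observed law, and $X$ is independent of $\tilde Y$ given $Z$. The class masses $m_z=\int w_z$ satisfy $m_1+m_2=b_\gamma(0)$ and $m_1\le\mathbb P(X=0)$.

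The ratios $w_2/w_1$ and $w_3/w_2$ are non-decreasing in $t$, with $+\infty$ allowed and $0/0$ ignored. The support of $w_1$ precedes that of $w_3$. The law of $\tilde Y$ given $Z$ is therefore stochastically increasing.

Split $(0,1)$ into consecutive intervals of lengths $m_1,m_2,m_3$. Draw $Y$ uniformly from interval $Z$ using fresh randomness, so that $F(Y)=Y$. This explanation satisfies ND, MC, and MI, and $\mathbb P(X=0\mid Y=y)\ge\gamma$ for $y<b_\gamma(0)$. If $u_0<b_\alpha(0)$, choose $\gamma>\alpha$ with $u_0<b_\gamma(0)$. Then $\mathbb P(\mathcal M\mid Y)>\alpha$ on $(u_0,b_\gamma(0))$, which proves the first claim.

For the second claim, redraw $Y$ within class $2$. Place records with $X=0$ uniformly in the top fraction $\gamma$ of its interval, and the others uniformly in the remainder. ND and MC still hold, because $Y$ determines $Z$ and the channel is constant within each class. Now

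$$\mathbb P(\mathcal M)\ge\min\{\gamma m_2,\ b_\gamma(0)-u_0\}.$$

The hypothesis gives $\gamma m_2>\alpha$. Hence $\mathbb P(\mathcal M)\le\alpha$ forces $u_0\ge b_\gamma(0)-\alpha$.

(iii) Let $Q$ be integrable and independent of $X$, and let $F_L$ be the distribution function of $X+Q$. Then $LF_L(x+r)-x$ is the mean of $r-Q$ clipped to $[-x,L-x]$. Both $X$ and $L-X$ diverge in probability as $L\to\infty$, so

$$
LF_L(X+r)-X\ \longrightarrow\ r-\mathbb EQ\quad\text{in probability}.\tag{A.1}
$$

By conditioning, (A.1) also holds when $r$ is a random variable independent of $X$ whose law does not depend on $L$.

Put $\beta=\alpha/\rho$, choose $\rho'\in(\rho,e)$, and let $d=\log(1/(\rho'\beta))$, which is positive for small $\alpha$. Set $R_0=d\lfloor R/d\rfloor$ and $Y=X+R_0$. By memorylessness, $R-R_0$ is independent of $(X,R_0)$. The rating $\tilde Y=Y+(R-R_0)$ therefore satisfies ND and MC.

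The conditional quantile in the statement is $\tilde F(X+\log(1/\beta))$. By (A.1),

$$L\bigl[F(Y)-\tilde F(X+\log(1/\beta))\bigr]\ \longrightarrow\ R_0-\frac d{e^d-1}-\log(1/\beta)+1 .$$

On $\{R_0\ge d\}$, the limit is at least $1-\log\rho'-d/(e^d-1)$, which is positive for small $\alpha$. That event has probability $\rho'\beta>\alpha$. ∎

**Proof of Theorem 3.15.** Discard levels of probability zero. Spread $Y$ and $\tilde Y$ uniformly over their percentile intervals, using independent randomization, to obtain uniform variables $V$ and $\tilde V$. Their joint density $k(v,t)$ is a step function with the MLR property. Because the marginals match, $\tilde V>V$ implies $\tilde Y\ge Y$.

*Step 1 (hazards).* Let $\bar G(t,v)=\int_t^1k(v,r)\,dr$. It is non-decreasing in $v$, and $\int_0^1\bar G(t,v)\,dv=1-t$. If $\bar G(t,v)=0$, that integral is at most $1-v$. Hence $\bar G(t,v)>0$ for $t<v$, and the hazard $\lambda(t,v)=k(v,t)/\bar G(t,v)$ is defined there. Integrating the MLR inequality gives

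$$k(v,t)\,\bar G(t,v')\ge k(v',t)\,\bar G(t,v)\qquad(v<v').$$

Thus $\lambda(t,\cdot)$ is non-increasing on $(t,1)$. Its supremum $\lambda^*$ there is finite and satisfies $\lambda^*\bar G(t,v)\le k(v,t)$ for $v\le t$. Since $\int_t^1(1-\bar G)\,dv=\int_0^t\bar G\,dv$,

$$
\int_t^1\lambda\,dv=\int_t^1k\,dv+\int_t^1\lambda(1-\bar G)\,dv\le\int_t^1k\,dv+\lambda^*\!\int_0^t\bar G\,dv\le\int_0^1k\,dv=1.\tag{A.2}
$$

*Step 2 (maximal inequality).* Let $h(v)=\mathbb P(Y>u(X)\mid V=v)$ and $m=\int h$, and assume $m>0$. Define

$$h^*(t)=\sup_{t<r\le1}\frac1{r-t}\int_t^rh(v)\,dv\le1 .$$

The inequality of Riesz (1932) states that $\{h^*>z\}$ has Lebesgue measure at most $m/z$ for every $z>0$. The superlevel sets of $\lambda(t,\cdot)$ are intervals starting at $t$, so (A.2) gives $\int_t^1h\lambda\,dv\le h^*(t)$. With $\Lambda(v)=\int_0^v\lambda(t,v)\,dt$, Tonelli's theorem yields

$$\int_0^1h\Lambda\,dv\le\int_0^1h^*\,dt\le\int_0^1\min\{1,m/z\}\,dz=m\log(e/m).$$

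*Step 3 (transfer).* We have $\bar G(v,v)=e^{-\Lambda(v)}$. By ND and Jensen's inequality,

$$
\mathbb P(\tilde Y>u(X))\ge\mathbb P(Y>u(X),\ \tilde V>V)=\int he^{-\Lambda}\ge m\exp\Bigl(-\frac1m\int h\Lambda\Bigr)\ge\frac{m^2}e .
$$

This is (9). Reversing both scales gives the lower-tail version. For a non-empty interval the two reported misses are disjoint, so the Cauchy–Schwarz inequality gives $\sqrt{2e\beta}$.

*Step 4 (sharpness).* For the exponent, use the law of Remark 3.16, with $u(K)=K-1$ and $u(x)=K$ otherwise. The true and reported misses are $1/K$ and $1/K^2$.

For the constant, let $X_0$ be uniform on $[0,L]$ and $R$ an independent standard exponential. Let $V_0$ and $\tilde V_0$ be the percentiles of $X_0$ and $X_0+R$, and bin each into $K$ equal cells to define $Y$ and $\tilde Y$. The kernel $e^{-(t-x)}\mathbf 1\{t\ge x\}$ has the MLR property, which integration over ordered cells preserves. Take $X=Y$ and $u(X)=X-1$. The true miss is $1$, and the reported miss is at most $\mathbb P(\tilde V_0\ge V_0-1/K)$. Let $K\to\infty$ and then $L\to\infty$. By (A.1), this bound tends to $\mathbb P(R\ge1)=1/e$. ∎
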